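# The limits of density lower bounds for group testing in arbitrary hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-adaptive group testing when the defective set is a hyperedge of a given $d$-uniform hypergraph $([n],E)$. De Bonis stated that every sufficiently large $E$ whose hyperedges pairwise differ in at least $p$ vertices, with $p/d$ small, requires $\Omega\big(\frac{d}{p\log(d/p)}\log|E|\big)$ tests. We show that this statement fails and study what density does imply.

First, let $n\ge d^2$ and $|E|=(1-\varepsilon)\binom nd$, with $\varepsilon\ge n^{-d/\log d}$. The easiest hypergraph of this size requires $\Theta(\log|E|+d\log(1/\varepsilon))$ tests. Second, for every $2\le p\le d$ and infinitely many $n$, there is a Steiner system with differences at least $p$, hence a hypergraph of the largest possible size, for which $O(\log|E|)$ tests suffice. Third, for $n$ large in terms of $d$, the stated bound holds under a different hypothesis: every $(d-1)$-set has at least a $2^{-p}$ fraction of its extensions in $E$. Under that hypothesis it is optimal up to a factor $O(\log(2d/p))$.

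## 1 Introduction

In group testing, an unknown set of defective elements must be identified by tests, each of which reveals whether a chosen group contains a defective. The problem goes back to Dorfman's work on blood screening [9]. Its classical version allows any $d$ of the $n$ elements to be defective. When contamination follows social or geographical ties, many sets can be ruled out in advance. The remaining candidates form a hypergraph $([n],E)$, and the task is to find the defective hyperedge.

Every algorithm needs $\log|E|$ tests. Non-adaptive algorithms, which fix all their tests in advance, need many more when $E$ is complete. This paper asks how close to complete a hypergraph must be before this extra cost is unavoidable.

### 1.1 Related work and our contribution

For the complete $d$-uniform hypergraph with $n\ge d^2$, the number of non-adaptive tests is $\Omega(d^2\log n/\log d)$ and $O(d^2\log n)$ [2,10,12,17]. Gonen, Langberg and Sprintson [14] introduced the problem for arbitrary hypergraphs. They proved that $O(\frac dp\log|E|)$ non-adaptive tests suffice if $|e\setminus e'|\ge p$ for all distinct $e,e'\in E$. Adaptive and few-stage algorithms are studied in [6,7,14,18].

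The lower bounds of [14] that exceed $\log|E|$ concern particular hypergraphs. De Bonis [7] raised the question of a bound valid for *all* large hypergraphs. Write $\bar\lambda=d-p$. Corollary 2 of [7], in the version of April 2024, states that

$$\Omega\Big(\frac{\bar\lambda}{p\log(\mathrm e\bar\lambda/p)}\log|E|\Big)\tag{1}$$

tests are necessary whenever hyperedges pairwise share at most $\bar\lambda$ vertices, $d\le 3\bar\lambda/(2c)$ and $|E|\ge n^{\tilde c\bar\lambda}$. Here $1<c<3/2$ and $1/c<\tilde c<1$ are constants.

For $p=1$, a standard random code already contradicts (1), as we explain in Section 3. This leaves open whether a larger size, or a stronger form of density, restores the bound. We give three answers.

- **Size.** Let $n\ge d^2$, and suppose that a fraction $\varepsilon\ge n^{-d/\log d}$ of the $d$-sets is missing from $E$. The best lower bound valid for all such $E$ is $\Theta(\log|E|+d\log(1/\varepsilon))$ (Corollary 1). At the end of this range the formula reaches the classical lower bound, so that bound survives the deletion of *any* $n^{-d/\log d}$ fraction of the hyperedges.
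- **Size and differences.** For every $2\le p\le d$ and infinitely many $n$, some Steiner system $S(d-p+1,d,n)$ needs only $O(\log|E|)$ tests (Theorem 3). Steiner systems attain the packing bound. Thus, for $p\ge2$, no hypothesis on $|E|$ can restore (1).
- **Minimum degree.** Let $n$ be large in terms of $d$. If every $(d-1)$-set lies in at least $2^{-p}(n-d+1)$ hyperedges, then $\Omega\big(\frac d{p\log(2d/p)}\log|E|\big)$ tests are necessary. For some such hypergraph $O(\frac dp\log|E|)$ tests suffice (Theorem 4).

The first result is related to group testing with error probability $\varepsilon$. The upper bound $O(d\log(n/\varepsilon))$ is standard [4], and random coding exponents are computed in [11]. The converse bounds of [3,5] concern error probabilities that do not tend to zero, and [3] asks about those that do. These converses build on an inequality of Aldridge [1] for independently defective elements. Passing from that model to exactly $d$ defectives loses an additive term $2^{-\Theta(d)}$ in the probability, which for large $n$ far exceeds $n^{-d/\log d}$. Our proof works with a fixed number of defectives throughout.

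We do not narrow the $\log d$ gap for the complete hypergraph. Our results do not affect the algorithms of [7].

## 2 Notations and terminology

We write $[m]=\{1,\dots,m\}$. Logarithms are binary, except for $\ln$, whose base is $\mathrm e$. All hypergraphs are uniform, and we identify a hypergraph with its set of hyperedges. Isolated vertices are allowed. The *degree* of a set of vertices is the number of hyperedges containing it. Constants in asymptotic notation are absolute unless a subscript shows otherwise. We have not optimized them.

A *partial Steiner system* with parameters $(r,d)$ is a $d$-uniform hypergraph in which every $r$-set has degree at most one. Equivalently, its hyperedges pairwise differ in at least $p=d-r+1$ vertices. It has at most $\binom nr/\binom dr$ hyperedges. Equality holds exactly when every $r$-set has degree one, and the hypergraph is then a *Steiner system* $S(r,d,n)$.

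## 3 The group testing model and separable codes

A non-adaptive algorithm with $t$ tests is described by a family $G_1,\dots,G_n\subseteq[t]$, where $G_x$ is the set of tests containing the vertex $x$. We call $t$ the *length* of the family. For a set $A$ of vertices, put $G(A)=\bigcup_{a\in A}G_a$. We say that $A$ *covers* $x$ if $G_x\subseteq G(A)$. Two sets $A,A'$ are *equivalent* if $G(A)=G(A')$, that is, if they produce the same responses.

**Definition 1** [6]. A family, or the binary code formed by its characteristic vectors, is *$E$-separable* if no two distinct hyperedges of $E$ are equivalent.

Let $t(E)$ be the minimum length of an $E$-separable family. This is the minimum number of non-adaptive tests for $E$, and $t(E)\ge\log|E|$. The next lemma is standard; see [4].

**Lemma 1.** *For $1\le d\le n$ and $0<\varepsilon<1$, some $d$-uniform $E$ on $[n]$ has $|E|\ge(1-\varepsilon)\binom nd$ and $t(E)\le\lceil4d\ln(n/\varepsilon)\rceil$.*

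*Proof.* Put each vertex in each test independently with probability $1/(2d)$. Fix a $d$-set $e$ and a vertex $x\notin e$. A test contains $x$ and misses $e$ with probability at least $1/(4d)$. Hence $e$ covers a vertex outside itself with probability at most $n\mathrm e^{-t/(4d)}\le\varepsilon$. For some family, at least a $1-\varepsilon$ fraction of the $d$-sets cover no outside vertex. These sets are pairwise inequivalent. ∎

Take $\varepsilon=n^{-2}$, $d\ge6$ and $n\ge d^{20}$. The resulting hypergraph has no isolated vertex, and it satisfies the hypotheses of (1) with $p=1$, $c=5/4$ and $\tilde c=9/10$. Yet $t(E)=O(\log|E|)$, which contradicts (1) as $d$ grows.

The error in [7] lies in the passage from its Theorem 1 to its Corollary 2, where $d-\bar\lambda/c$ is replaced by $d-\bar\lambda$. With $z=\bar\lambda/c$, that theorem gives the bound

$$\frac{z}{(d-z)\log(\mathrm ez/(d-z))}\log\frac{|E|}{n^z}.$$

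This never exceeds $\log|E|$, because $z\ge 2d/3$ and because $|E|\le n^d$ implies $\log(|E|/n^z)\le(1-z/d)\log|E|$.

## 4 A tight lower bound on the length of $E$-separable codes

The classical proofs [2,12,17] cut a member $G_x$ into small pieces and cover each piece by another member. Counting the covers obtained in this way loses a factor $\log d$ in the exponent. We avoid the loss by giving a member exponentially more weight the more it covers. The weights multiply to a quantity that depends only on the total number of elements covered.

We first bound the number of vertices for which this approach can fail. Part (a) below is a moment argument in the style of the Johnson and Welch bounds [19]. Part (b) is the usual count of own subsets [12].

**Lemma 2.** *Let $G_1,\dots,G_n\subseteq[t]$, $1\le k\le t$, $D=(\mathrm et/k)^k$ and $\delta>0$.*

*(a) For $u\ge k$, at most $D/\binom uk+\delta n$ vertices $x$ have a $u$-subset $U\subseteq G_x$ with*
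$$\sum_{a\ne x}\binom{|U\cap G_a|}{k}<\frac{\delta n}{D}\binom uk^2 .$$

*(b) At most $D+\delta n$ vertices $x$ have a subset $U\subseteq G_x$ of size at most $k$ that lies in fewer than $\delta n/D$ of the members $G_a$ with $a\ne x$.*

*Proof.* The set $[t]$ has at most $D$ subsets of size at most $k$. Each of them serves as $U$ in (b) for at most $1+\delta n/D$ vertices. This proves (b).

For (a), let $B$ be the set of vertices in question, and choose a set $U_x$ for each $x\in B$. For a $k$-set $S$, let $\nu(S)$ be the number of $x\in B$ with $S\subseteq U_x$. By the Cauchy–Schwarz inequality,

$$\frac{|B|^2}{D}\binom uk^2\le\sum_S\nu(S)^2=\sum_{x,a\in B}\binom{|U_x\cap U_a|}k\le|B|\left(\binom uk+\frac{\delta n}D\binom uk^2\right).$$

Solving for $|B|$ gives the claim. ∎

A sequence of vertices *hides* $x$ if its terms other than $x$ together cover $x$. Such a vertex is called totally disguised in [1].

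**Lemma 3.** *Let $h$ and $t$ be powers of two with*
$$4\le h\le t\le\min\Big\{\frac n{44},\ \frac{h^2\log n}{12\log h}\Big\},$$
*and let $G_1,\dots,G_n\subseteq[t]$. For at least $n/4$ vertices $x$, a sequence of $2h$ independent uniform vertices hides $x$ with probability at least $2^{-56t/h}$.*

*Proof.* Put
$$w=4t/h,\qquad \ell=\min\{w,h\},\qquad k=w/\ell,\qquad b=h/\ell,\qquad D=(\mathrm et/k)^k .$$
The numbers $w,\ell,k,b$ are powers of two, and $4t=\ell^2kb$. At least one of $k$ and $b$ equals 1.

We have $16D\le n$. If $k=1$, this follows from $16\mathrm e<44$. If $k\ge2$, then $k=4t/h^2$ and $16D=16(\mathrm eh^2/4)^k\le h^{3k}\le n$.

*The first $h$ terms.* Let $x$ be uniform. Consider the part of $G_x$ left uncovered by the first $h$ terms, ignoring those equal to $x$. A test with $\nu\ge1$ vertices belongs to this part with probability
$$\frac\nu n\Big(1-\frac{\nu-1}n\Big)^h\le\frac1n+\frac1{\mathrm eh}\le\frac1h .$$
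Now apply Markov's inequality twice. For at least $n/2$ vertices $x$, the uncovered part has size at most $w$ with probability at least $1/2$.

*Discarding vertices.* Apply Lemma 2(a) with $u=2^jk$ and $\delta=2^j/(16\ell)$, for each $0\le j<\log\ell$. Apply Lemma 2(b) with $\delta=1/(16\ell)$. Since $\binom{2^jk}k\ge2^{jk}$, these applications single out at most $3D+n/16\le n/4$ vertices. Discard them. At least $n/4$ of the vertices from the previous step remain. Fix one of them, $x$.

*One random vertex.* Let $1\le i\le\ell$, and let $U\subseteq G_x$ satisfy $(i-1)k<|U|\le ik$. For a uniform vertex $a$, put $g=|U\cap G_a|$. Call $a$ *useful* if $a\ne x$ and $|U|-g\le(i-1)k$. We claim that

$$\mathbb E\big[2^g\mathbf 1_{a\text{ useful}}\big]\ge\beta_i:=\frac i{32\ell}\Big(\frac{i^2k}{4\mathrm et}\Big)^k=\frac i{32\ell}\Big(\frac{i^2}{\mathrm e\ell^2b}\Big)^k.\tag{2}$$

For $i=1$, the probability that $a$ is useful is at least $1/(16\ell D)\ge\beta_1$, since $x$ was not discarded.

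For $i\ge2$, choose $j$ with $i/2\le2^j\le i-1$, and choose $U'\subseteq U$ of size $2^jk$. Every $a\ne x$ with $g\ge k$ is useful. So $\binom{|U'\cap G_a|}k\le2^g\mathbf 1_{a\text{ useful}}$ for all $a\ne x$. As $x$ was not discarded, the left side of (2) is at least $\frac{2^j}{16\ell}\cdot\frac{4^{jk}}{D}\ge\beta_i$.

*A block of $b$ random vertices.* Let $g^*$ be the number of elements of $U$ covered by the terms of the block other than $x$. Let $I$ be the indicator that the block contains a useful term, and let $\rho$ be the probability that one term is useful. Then $\mathbb E[2^{g^*}I]\ge1-(1-\rho)^b$. By considering the first useful term, we also get $\mathbb E[2^{g^*}I]\ge b\beta_i(1-\rho)^{b}$. Use the first estimate if $(1-\rho)^b\le1/2$, and the second otherwise. Since $b^{1-k}=1$,

$$\mathbb E[2^{g^*}I]\ge\tfrac12\min\{1,b\beta_i\}=\gamma_i:=\frac{\mathrm e^{-k}}{64}\Big(\frac i\ell\Big)^{2k+1}.\tag{3}$$

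*The last $h$ terms.* Split these into $\ell$ blocks of length $b$. We show by induction on $i$ that, for every $U\subseteq G_x$ with $|U|\le ik$, the terms other than $x$ in $i$ blocks cover $U$ with probability at least $2^{-|U|}\gamma_1\cdots\gamma_i$.

The case $i=0$ is trivial. If $|U|\le(i-1)k$, ignore one block and use $\gamma_i\le1$. Otherwise condition on the first block. By the induction hypothesis and (3), the probability is at least
$$\mathbb E\big[I\,2^{-(|U|-g^*)}\big]\,\gamma_1\cdots\gamma_{i-1}\ge2^{-|U|}\gamma_1\cdots\gamma_i .$$

Finally, $\ell!\ge(\ell/\mathrm e)^\ell$ and $\ell\le k\ell=w$ give
$$\gamma_1\cdots\gamma_\ell\ge64^{-\ell}\,\mathrm e^{-k\ell-(2k+1)\ell}\ge2^{-12w}.$$
So $x$ is hidden with probability at least $\frac12\cdot2^{-13w}\ge2^{-14w}=2^{-56t/h}$. ∎

**Theorem 1.** *Let $d\ge2$, $n\ge2d$ and $0\le\varepsilon\le1/2$. Every $d$-uniform $E$ on $[n]$ with $|E|\ge(1-\varepsilon)\binom nd$ satisfies*
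$$t(E)=\Omega\Big(\min\Big\{d\log\frac1\varepsilon,\ \frac{d^2\log n}{\log d},\ n\Big\}\Big),$$
*where the first term is omitted if $\varepsilon=0$.*

*Proof.* For $d\le16$ the bound $t(E)\ge\log|E|=\Omega(\log n)$ suffices. Let $d\ge17$, and let $h$ be the largest power of two with $4h\le d-1$. Then $h\ge\max\{4,d/8\}$ and $t(E)\ge\log|E|\ge d-1\ge h$.

By adding empty tests, we obtain an $E$-separable family whose length $t\le2t(E)$ is a power of two. If $t$ exceeds the upper limit in Lemma 3, we are done. Otherwise, let $X$ be the set of at least $n/4$ vertices given by that lemma.

Choose a uniform ordered pair $(x,y)$ of distinct vertices, and two independent sequences of $2h$ uniform vertices. Take the terms of these sequences other than $x$ and $y$. Extend them uniformly at random to a $(d-1)$-set $S\subseteq[n]\setminus\{x,y\}$. By symmetry, each of $S\cup\{x\}$ and $S\cup\{y\}$ is a uniform $d$-set.

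With probability at least $\frac1{32}2^{-112t/h}$, both $x$ and $y$ lie in $X$, the first sequence hides $x$, and the second hides $y$. In this event $S\cup\{y\}$ covers $x$ and $S\cup\{x\}$ covers $y$. The two $d$-sets are then equivalent, so one of them is not in $E$. Hence
$$2\varepsilon\ge\tfrac1{32}\,2^{-112t/h}.$$
Since $t\ge h$, this gives $\log(1/\varepsilon)\le118\,t/h$. ∎

Let $\tau(n,d,m)$ be the minimum of $t(E)$ over all $d$-uniform $E$ on $[n]$ with $m$ hyperedges. It is the best lower bound that can be stated in terms of $n$, $d$ and $|E|$.

**Corollary 1.** *Let $d\ge2$, $n\ge d^2$ and $m=(1-\varepsilon)\binom nd\ge2$. If $\varepsilon\ge n^{-d/\log d}$, then*
$$\tau(n,d,m)=\Theta\Big(\log m+d\log\frac1\varepsilon\Big).$$
*For smaller $\varepsilon$, one has $\tau(n,d,m)=\Omega(d^2\log n/\log d)$.*

*Proof.* Suppose first that $\varepsilon\le1/2$. Since $n\ge d^2$, we have $\log m=\Theta(d\log n)$ and $n\ge d^2\log n/(2\log d)$. The claims follow from Lemma 1, Theorem 1 and $\tau\ge\log m$.

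Now let $\varepsilon>1/2$. Then $d\log(1/\varepsilon)\le2dm/\binom nd=O(\log m)$, because $\log\binom nd\ge d$. It remains to show that $\tau=O(\log m)$.

If $m\le n-d+1$, take $m$ hyperedges through a common $(d-1)$-set and encode the remaining vertex in binary. Otherwise, let $j\le d$ be the least integer with $\binom{n-d+j}j\ge2m$. Then $j\ge2$ and
$$2m>\binom{n-d+j-1}{j-1}\ge n^{(j-1)/2}.$$
Lemma 1 gives a $j$-uniform hypergraph with $m$ hyperedges on $n-d+j$ vertices that needs $O(j\log n)=O(\log m)$ tests. Add the other $d-j$ vertices to every hyperedge and to no test. ∎

Thus a hypergraph missing an $n^{-O(1)}$ fraction of the $d$-sets may need only $O(\log|E|)$ tests. Extending the formula to $\varepsilon=n^{-\omega(d/\log d)}$ would improve on the classical bound $\Omega(d^2\log n/\log d)$.

Corollary 1 also applies to randomized non-adaptive algorithms that fail with probability at most $\varepsilon$ on each $d$-set. For some fixed value of the random bits, such an algorithm succeeds on a $1-\varepsilon$ fraction of the $d$-sets. Together with the proof of Lemma 1, this shows that the optimal number of tests is $\Theta(d\log(n/\varepsilon))$ for $n\ge d^2$ and $n^{-d/\log d}\le\varepsilon\le1/2$.

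## 5 Steiner systems with short separable codes

For $p=1$, the last few hyperedges force the cost above $O(\log|E|)$. In this section we show that this does not happen for $p\ge2$. The argument of Lemma 1 cannot show it, since a Steiner system leaves no room to delete hyperedges.

Large Steiner systems exist by a theorem of Keevash [15]. We use the following stronger result of Glock, Kühn, Lo and Osthus. It is Theorem 3.7 of [13], combined with Example 3.9 (at density 1) and Proposition 3.12 of that paper.

**Theorem 2** [13]. *For all $q>r\ge1$ there are $\eta>0$ and $n_0$ with the following property. Let $H$ be $r$-uniform and $Y$ be $q$-uniform, on the same set of $n\ge n_0$ vertices. Suppose that*

- *every $(r-1)$-set has degree at least $(1-\eta)n$ in $H$;*
- *for $0\le i<r$, the degree in $H$ of every $i$-set is divisible by $\binom{q-i}{r-i}$;*
- *every $r$-set has degree at most $\eta n^{q-r}$ in $Y$.*

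*Then there is a collection of $q$-sets, none of them in $Y$, whose $r$-subsets partition $H$.*

For complete $H$, the divisibility conditions hold whenever $n\equiv q\pmod{q!}$. Indeed, $(n-i)\cdots(n-r+1)$ is then congruent modulo $q!$ to $(q-i)\cdots(q-r+1)$, which divides $q!$.

Theorem 2 can avoid single hyperedges, whereas we must avoid equivalent *pairs*. We cannot simply forbid every $d$-set that has an equivalent partner. If two $r$-sets are equivalent, then almost all extensions of either have such a partner. We will build the system in rounds, arranged so that hyperedges chosen in the same round are never equivalent. The next lemma gives a code for which earlier rounds exclude few later choices.

**Lemma 4.** *Let $1\le r<d$, $s=d-r$ and $n\ge2d$. There is a family of length $\lceil40d\ln n\rceil$ with the following properties.*

*(a) Every $d$-set covers fewer than $d$ vertices outside itself. In particular, it is equivalent to at most $4^d$ sets of size $d$.*

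*(b) Every $r$-set $R$ is contained in a set $N(R)$ of size at most $d^2$ such that at most $(d^2+1)n^{s-1}$ sets are exceptional for $R$. Here an $s$-set $Q$ disjoint from $R$ is called exceptional if $R\cup Q$ covers a vertex outside $N(R)\cup Q$.*

*Proof.* Put each vertex in each test independently with probability $1/(2d)$. Fix pairwise disjoint sets $R,Q_1,\dots,Q_d,\{x_1\},\dots,\{x_d\}$, each of size at most $d$. Consider the event that a given test misses $R$ and, for some $i$, contains $x_i$ and misses $Q_i$. Its probability is at least
$$\tfrac12\big(1-(1-\tfrac1{4d})^d\big)>\tfrac1{10}.$$
Therefore
$$\Pr[\,R\cup Q_i\text{ covers }x_i\text{ for all }i\,]\le n^{-4d}.\tag{4}$$
Taking $|R|=d$ and all $Q_i$ empty shows that (a) fails with probability at most $n^{-2d}$.

Now take $|R|=r$ and $|Q_i|=s$. Call $(R,Q_1,\dots,Q_d)$ *bad* if the event in (4) holds for some choice of $x_1,\dots,x_d$ as above. The expected number of bad tuples is at most $n^{r+sd+d-4d}\le n^{sd-2d}$. By Markov's inequality, some family satisfies (a) and has at most $n^{sd-d}$ bad tuples.

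Suppose that (b) fails for this family and some $R$. Let $N\supseteq R$ be any set of size at most $d^2$. At most $d^2n^{s-1}$ sets of size $s$ meet $N$. So there are more than $n^{s-1}$ sets $Q$ of size $s$, disjoint from $N$, such that $R\cup Q$ covers a vertex outside $N\cup Q$.

Start with $N=R$. For $i=1,\dots,d$, choose such a set $Q_i$ and such a vertex $x_i$, and add both to $N$. Before each choice, $|N|\le r+(d-1)(s+1)\le d^2$. This procedure yields more than $n^{(s-1)d}$ bad tuples, a contradiction. ∎

The proof of the next theorem uses the standard device of filling the blocks of one design with smaller designs. Processing links in decreasing order of their intersection with a fixed set follows the approach of [13].

**Theorem 3.** *For all $1\le r<d$ there is an integer $k$ such that, for every sufficiently large $n\equiv k\pmod{k!}$, some Steiner system $E=S(r,d,n)$ satisfies*
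$$t(E)\le\lceil40d\ln n\rceil\qquad\text{and}\qquad t(E)=O(\log|E|).$$

*Proof.* Put $s=d-r$. Choose $k\equiv d\pmod{d!}$ large in terms of $d$. Then choose $n\equiv k\pmod{k!}$ large in terms of $k$. Fix the family of Lemma 4.

*A system with large blocks.* Call a $k$-set $B$ *tame* if it has an $r$-subset $W$ such that:

- (T1) no $d$-set $e\subseteq B$ covers a vertex of $B\setminus(W\cup e)$;
- (T2) for every $r$-set $R\subseteq B$, no $s$-subset of $B\setminus(W\cup R)$ is exceptional for $R$.

Fix an $r$-set $W$, and form $B$ by appending a uniform sequence of $k-r$ distinct further vertices. For (T1), fix the positions of $e$ and of one appended vertex outside $e$, and condition on $e$. By Lemma 4(a), that vertex is covered with probability $O_k(1/n)$. For (T2), fix the positions of $R$ and of the $s$-subset, and condition on $R$. By Lemma 4(b), the subset is exceptional with probability $O_k(1/n)$.

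There are $O_k(1)$ choices of positions. So every $r$-set lies in only $O_k(n^{k-r-1})$ sets of size $k$ that are not tame. By Theorem 2, there is a system $S(r,k,n)$ all of whose blocks are tame.

*Filling the blocks.* We maintain a partial Steiner system $P$ with parameters $(r,d)$ whose hyperedges are pairwise inequivalent. Initially $P$ is empty. We treat the blocks one at a time.

Let $B$ be the current block, let $W$ witness its tameness, and put $U=B\setminus W$. Hyperedges chosen for other blocks share fewer than $r$ vertices with $B$. We run one round for each $J\subseteq W$, in non-increasing order of $|J|$. Round $J$ adds hyperedges of the form $J\cup X$ with $X\subseteq U$. After it, every $r$-set $R\subseteq B$ with $R\cap W=J$ will lie in a hyperedge of $P$.

Put $j=|J|$. At the start of the round, call a $(d-j)$-set $X\subseteq U$ *forbidden* if one of the following holds:

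- (F1) $J\cup X$ is equivalent to a hyperedge of $P$;
- (F2) $X$ shares more than $r-j$ vertices with a hyperedge of $P$ contained in $B$.

Fix an $(r-j)$-set $S\subseteq U$. We count the forbidden sets $X=S\cup Q$ containing it.

For (F1), put $R=J\cup S$. By (T2), a hyperedge of $P$ equivalent to $R\cup Q$ is contained in $N(R)\cup Q$. It therefore has at least $d-s=r$ vertices in $N(R)$. At most $\binom{d^2}r$ hyperedges of $P$ have this property, and each is equivalent to at most $4^d$ sets of size $d$. So (F1) accounts for $O_d(1)$ sets $X$.

For (F2), note that every hyperedge of $P$ inside $B$ has at least $j$ vertices in $W$. Hence each $(r-j)$-subset of $U$ lies in at most $2^r$ of them. If $X$ satisfies (F2), such a hyperedge contains a vertex $v\in Q$ and $r-j$ vertices of $X\setminus\{v\}$. There are at most $k^{s-1}$ choices for $Q\setminus\{v\}$, and then at most $2^d2^rd$ choices for $v$.

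In total, $S$ lies in $O_d(k^{s-1})$ forbidden sets.

In the first round, $J=W$ and $S=\emptyset$. Since $k$ is large, some $s$-set $X\subseteq U$ is not forbidden. We add $W\cup X$ to $P$.

In a later round, let $H$ consist of the $(r-j)$-sets $S\subseteq U$ such that $J\cup S$ lies in no hyperedge of $P$. We check the first two hypotheses of Theorem 2, with parameters $(d-j,r-j)$ in place of $(q,r)$.

- *Degrees.* Let $S_0\subseteq U$ have size $r-j-1$, and let $v\in U\setminus S_0$. A hyperedge of $P$ containing $J\cup S_0\cup\{v\}$ was chosen in an earlier round for $B$. It therefore contains one of the $r$-sets $J\cup S_0\cup\{y\}$ with $y\in W\setminus J$. There are at most $r$ such hyperedges. So $S_0$ has degree at least $|U|-r-rd$ in $H$.
- *Divisibility.* Let $S_0\subseteq U$ have size $i<r-j$. All proper supersets of $J$ in $W$ have been processed. So the degree of $S_0$ in $H$ is the number of $r$-subsets of $B$ that contain $J\cup S_0$ and lie in no hyperedge of $P$. This number is $\binom{k-j-i}{r-j-i}$ minus a multiple of $\binom{d-j-i}{r-j-i}$. By the choice of $k$, it is divisible by $\binom{d-j-i}{r-j-i}$.

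All the constants above depend only on $d$. So, for $k$ large in terms of $d$, Theorem 2 gives non-forbidden sets $X\subseteq U$ whose $(r-j)$-subsets partition $H$. We add the corresponding sets $J\cup X$ to $P$.

*The invariant is preserved.* Two new hyperedges share fewer than $r$ vertices. Let $e\subseteq B$ be an old hyperedge, and let $J\cup X$ be a new one. If $J\subseteq e$, then $|e\cap X|<r-j$ by the definition of $H$. Otherwise $|e\cap J|<j$, and $|e\cap X|\le r-j$ because (F2) fails. In both cases $|e\cap(J\cup X)|<r$.

No new hyperedge is equivalent to an old one, because (F1) fails. If $J\cup X$ and $J\cup X'$ are distinct new hyperedges, then by (T1) the first covers no vertex of $X'\setminus X$. So these two are inequivalent as well.

When all blocks have been treated, $E=P$ is an $S(r,d,n)$, and the family is $E$-separable. This proves the first bound.

If $r\ge d/2$, the second bound follows from $|E|\ge(n/d)^r$. If $r<d/2$, then $p>d/2$, and it follows from the $O(\frac dp\log|E|)$ bound of [14]. ∎

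We end this section by observing that other Steiner systems with the same parameters can be much harder. Let $p=d-r+1\le d/2$, and let $n$ be as in Theorem 3. Take $\lfloor\sqrt n\rfloor$ disjoint $p$-sets and a further set $F$ of size $d\bmod p$. The unions of $F$ with $\lfloor d/p\rfloor$ of the $p$-sets form a partial Steiner system on $O_d(\sqrt n)$ vertices. By Theorem 2, it extends to a system $E'=S(r,d,n)$.

An $E'$-separable family gives a separable family of the same length for the complete $\lfloor d/p\rfloor$-uniform hypergraph on $\lfloor\sqrt n\rfloor$ vertices. Theorem 1 then yields
$$t(E')=\Omega\Big(\frac{(d/p)^2}{\log(d/p)}\log n\Big).$$
For constant $p$, the costs of $E$ and $E'$ differ by a factor $\Omega(d/\log d)$.

## 6 Bounds for hypergraphs of large minimum degree

We now show that a bound of the form (1) holds when $2^{-p}$ measures the minimum degree of the $(d-1)$-sets. Bounds like the following lemma are known for selectors and list-disjunct matrices [8,16]. We include a proof of the form we need.

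**Lemma 5.** *Let $1\le q\le d/100$, and let $n$ be sufficiently large in terms of $d$. If $G_1,\dots,G_n\subseteq[t]$ and*
$$1\le t\le10^{-5}\,\frac{d^2\log n}{q\log(d/q)},$$
*then some set of at most $0.6d$ vertices covers at least $q/2$ vertices outside itself.*

*Proof.* Put $\Lambda=d/q$ and $u_0=3t/\Lambda$. For $1\le K\le t$, put
$$\mu(K)=\Big\lfloor\frac{4K\log(\mathrm et/K)}{\log n}\Big\rfloor .$$
This function is non-decreasing, and $\binom tK\le n^{(\mu(K)+1)/4}$. For each nonempty $S\subseteq[t]$ contained in a union of $q$ members, fix a $q$-set $X_S$ with $S\subseteq G(X_S)$.

Let $X$ be a uniform $q$-set. The probability that $|X\cap X_S|>\mu(|S|)$ for some $S$ is at most
$$\sum_{K=1}^t\binom tK\Big(\frac{q^2}n\Big)^{\mu(K)+1}\le\frac t{\sqrt n}=o(1).$$
Let $A$ consist of $\lceil d/4\rceil$ independent uniform vertices. A test containing a fraction $y$ of the vertices lies in $G(X)\setminus G(A)$ with probability at most $qy(1-y)^{d/4}<1.5/\Lambda$. So we can fix disjoint $X$ and $A$ such that $|G(X)\setminus G(A)|\le u_0$ and $|X\cap X_S|\le\mu(|S|)$ for all $S$.

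We enlarge $A$ until $U=G(X)\setminus G(A)$ is empty. At each step, write $|U|=\sigma^2u_0$ with $0<\sigma\le1$, and put $K=\lceil16\sigma u_0/\Lambda\rceil$. Make the first of the following moves that applies.

1. If $|U|\le K$, add $X_U$ to $A$. This ends the process.
2. If some $K$-set $S\subseteq U$ has at least half of its elements in $G(X_S\setminus X)$, add $X_S\setminus X$ to $A$.
3. Otherwise, add a set $Z\subseteq X$ with $|Z|\le\mu(K)$ that maximizes $\phi=|G(Z)\cap U|/|U|$.

In move 3, every $K$-set $S\subseteq U$ has more than half of its elements in $G(X_S\cap X)$. For a uniform such $S$, a union bound over the possible sets $X_S\cap X$ gives
$$1\le(q+1)^{\mu(K)}\,2^K\phi^{K/2}.$$
Since $\mu(K)/K\le4\log(\mathrm et)/\log n=o(1)$, it follows that $\phi\ge1/5$.

Move 2 lowers $\sigma^2$ by at least $8\sigma/\Lambda$, and hence lowers $\sigma$ by at least $4/\Lambda$. So it occurs at most $\Lambda/4$ times. At the end,
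$$|A|\le\lceil d/4\rceil+d/4+2q\le0.6d .$$

It remains to bound $|A\cap X|$. Only moves 1 and 3 add vertices of $X$, at most $\mu(K)$ each time. If $K=1$, then $\mu(K)=0$. Otherwise $K\le96\sigma t/\Lambda^2$. Using $\sigma\log(\Lambda^2/\sigma)\le3\sqrt\sigma\log\Lambda$ and the hypothesis on $t$, we get
$$\mu(K)\le\frac{384\,t\,\sigma\log(\Lambda^2/\sigma)}{\Lambda^2\log n}\le\frac{\sqrt\sigma\,q}{80}.$$
Each move 3 multiplies $\sqrt\sigma$ by at most $(4/5)^{1/4}$. Therefore
$$|A\cap X|\le\frac q{80}\sum_{i\ge0}(4/5)^{i/4}<\frac q2 .$$
The set $A$ covers all of $X\setminus A$, which proves the lemma. ∎

**Theorem 4.** *Let $d\ge2$ and $1\le p\le d$ be integers, and let $n$ be sufficiently large in terms of $d$. Consider the $d$-uniform hypergraphs $E$ on $[n]$ in which every $(d-1)$-set has degree at least $2^{-p}(n-d+1)$. All of them satisfy*
$$t(E)=\Omega\Big(\frac d{p\log(2d/p)}\log|E|\Big),$$
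*and at least one satisfies $t(E)=O(\frac dp\log|E|)$.*

*Proof.* Every such hypergraph has $|E|\ge2^{-p}\binom nd$, so $\log|E|=\Theta(d\log n)$.

*Lower bound.* Put $q=4(p+1)$. If $q>d/100$, the bound $t(E)\ge\log|E|$ suffices. Otherwise, suppose that an $E$-separable family satisfies the length hypothesis of Lemma 5. Then a set $A$ of size at most $0.6d$ covers a set $X$ of $2p+2$ vertices outside $A$. Extend $A$ to size $d-p-2$, avoiding $X$.

Consider the $(d-1)$-sets $A\cup Y$ with $Y\subseteq X$ and $|Y|=p+1$. They are all equivalent, and there are more than $2^{p+1}$ of them. Their degrees sum to more than $n$. So two of them are completed to hyperedges by the same vertex. These two hyperedges are distinct and equivalent, a contradiction.

*Upper bound.* We use a random selector, as in [8]. Call $x\in Z$ *redundant* in $Z$ if $Z\setminus\{x\}$ covers $x$. Take $\lceil12(d^2/p)\ln n\rceil$ tests, and put each vertex in each test independently with probability $1/(2d)$.

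Fix $X\subseteq Z$ with $|X|=p$ and $|Z|\le2d$. With probability at least $p/(2\mathrm ed)$, a test meets $Z$ in exactly one vertex and that vertex lies in $X$. There are at most $n^{2d}$ pairs $(X,Z)$. By the union bound, there is a family in which every set of at most $2d$ vertices has fewer than $p$ redundant vertices.

Let $\mathcal C$ be an equivalence class of $d$-sets, and let $Z$ be its union. A member of $\mathcal C$ covers all of $Z$, and it covers fewer than $p$ vertices outside itself. Hence $|Z|<d+p\le2d$. Any vertex of $Z$ omitted by some member of $\mathcal C$ is redundant in $Z$. So the members differ only on a set of at most $p-1$ vertices, and $|\mathcal C|\le2^{p-1}$.

Independently for each class, put at most one member in $E$, choosing each member with probability $2^{1-p}$. The family is then $E$-separable. The degree of a $(d-1)$-set is a sum of independent indicator variables with mean $2^{1-p}(n-d+1)$. By Chernoff's bound, it falls below half its mean with probability at most $\exp(-2^{-p-2}(n-d+1))$. A union bound over the $(d-1)$-sets completes the proof. ∎

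In particular, let $d$ grow, with $n$ large in terms of $d$. The minimum degree condition then forces $t(E)=\omega(\log|E|)$ if and only if $p=o(d)$.

## References

1. Aldridge, M.: Individual testing is optimal for nonadaptive group testing in the linear regime. IEEE Trans. Inf. Theory 65, pp. 2058–2061 (2019)
2. Alon, N., Asodi, V.: Learning a hidden subgraph. SIAM J. Discrete Math. 18, pp. 697–712 (2005)
3. Bay, W.H., Price, E., Scarlett, J.: Optimal non-adaptive probabilistic group testing in general sparsity regimes. arXiv:2006.01325
4. Chan, C.L., Che, P.H., Jaggi, S., Saligrama, V.: Non-adaptive probabilistic group testing with noisy measurements: near-optimal bounds with efficient algorithms. In: 49th Allerton Conference (2011)
5. Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., Loick, P.: Optimal group testing. In: COLT 2020, pp. 1374–1388 (2020)
6. De Bonis, A.: Group testing in arbitrary hypergraphs and related combinatorial structures. In: SOFSEM 2024, LNCS 14519, pp. 154–168 (2024)
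7. De Bonis, A.: Improved bounds for group testing in arbitrary hypergraphs. arXiv preprint, April 2024
8. De Bonis, A., Gąsieniec, L., Vaccaro, U.: Optimal two-stage algorithms for group testing problems. SIAM J. Comput. 34, pp. 1253–1270 (2005)
9. Dorfman, R.: The detection of defective members of large populations. Ann. Math. Statist. 14, pp. 436–440 (1943)
10. D'yachkov, A.G., Rykov, V.V.: A survey of superimposed code theory. Problems Control Inform. Theory 12, pp. 229–242 (1983)
11. D'yachkov, A.G., Vorobyev, I.V., Polyanskii, N.A., Shchukin, V.Yu.: Almost disjunctive list-decoding codes. arXiv:1407.2482
12. Füredi, Z.: On $r$-cover-free families. J. Combin. Theory Ser. A 73, pp. 172–173 (1996)
13. Glock, S., Kühn, D., Lo, A., Osthus, D.: The existence of designs via iterative absorption. arXiv:1611.06827, version of June 2017, whose numbering we use
14. Gonen, M., Langberg, M., Sprintson, A.: Group testing on general set-systems. In: ISIT 2022, pp. 874–879; arXiv:2202.04988
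15. Keevash, P.: The existence of designs. arXiv:1401.3665
16. Ngo, H.Q., Porat, E., Rudra, A.: Efficiently decodable error-correcting list disjunct matrices and applications. In: ICALP 2011
17. Ruszinkó, M.: On the upper bound of the size of the $r$-cover-free families. J. Combin. Theory Ser. A 66, pp. 302–310 (1994)
18. Vorobyev, I.: Note on generalized group testing. arXiv:2211.04264
19. Welch, L.R.: Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inf. Theory 20, pp. 397–399 (1974)
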